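# The Exact Price of Unknown Annotator Rationality in Reward Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Liu, Lu and Sun (2025) learn a reward model jointly with a model of annotator rationality, and observe that estimating rationality inflates the variance of the reward. We determine the worst case of this inflation exactly. Suppose that annotators are assigned independently of prompts and that preference logits are bounded by $B$. Apart from the overall scale of the reward, which affects no ranking, the relative variance increases, **summed over all directions**, are at most $(\kappa-1)^2/(4\kappa)$, where $\kappa=\cosh(B/2)$. The bound holds for all features and for any number of reward and rationality parameters. A construction with two annotator types shows that no estimator can guarantee a smaller constant. For instance, if no preference probability exceeds $0.9$, an entire rationality model costs at most one fifteenth of a reward parameter. The proof rests on a trace version of the Birkhoff–Hopf inequality. We also find sharp constants for multiway choices and self-selected prompts, and the exact local minimax suboptimality of best-of-$N$ selection.

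## 1 Introduction

Reward models for large language models are fitted to comparisons made by people of unequal reliability. Liu, Lu and Sun (2025), henceforth LLS, describe such feedback by multiplying a common reward $r_\theta(s,a)$ by a rationality $\sigma_\gamma(x)$ that depends on the annotator's context $x$. Their reward estimator has asymptotic covariance $\tilde{\mathcal I}^{-1}$, where

$$\tilde{\mathcal I}=\mathcal I_{\theta\theta}-\mathcal I_{\theta\gamma}\mathcal I_{\gamma\gamma}^{-1}\mathcal I_{\gamma\theta}.\tag{1}$$

An oracle who knew every annotator's rationality would attain $\mathcal I_{\theta\theta}^{-1}$.

The gap between these matrices is the most that could be gained by simplifying the rationality model or by calibrating annotators in advance. The rationality model in the application of LLS has dozens of parameters, and one might expect each to cost something. Two tasks considered by LLS show which part of the gap matters.

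**Example 1.** To decide whether two responses are equally good, one tests $v^\top\theta_*=0$, where $v$ is the difference of their features. Local power is determined by the variance of a contrast orthogonal to $\theta_*$.

**Example 2.** The best-of-$N$ (BoN) policy returns the candidate with the largest estimated reward. Its choice is unchanged when the estimate is multiplied by a positive number.

In both examples, error in the overall scale of the reward is irrelevant. We therefore compare the two covariances on the contrasts orthogonal to $\theta_*$.

### 1.1 Major Contribution

- We bound the total variance inflation by an explicit constant, free of the dimensions and the features (Theorem 1). A matching example shows that this constant is optimal for all estimators (Theorem 2).
- We show how the answer depends on the way feedback is collected. For small $B$ and nonnegative rationality, the worst-case price is about $B^4/256$ for pairs and $B^2/4$ for multiway choices (Theorem 3). When annotators select their prompts, we find the sharp bound for a single contrast and show that it no longer bounds the total (Theorem 4).
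- LLS give a suboptimality bound of order $n^{-1/2}$ for a pessimistic BoN policy. For every candidate distribution and almost every reward, we identify the local minimax suboptimality at order $1/n$. We also bound sharply what known rationality could save (Theorem 5).

All statements are asymptotic in the sample size, with dimensions fixed but arbitrary, as in LLS.

### 1.2 Related Literature

**Heterogeneous Rationality.** The scale heterogeneity model is studied by Fiebig et al. (2010). Jin et al. (2020) and Shejole et al. (2026) estimate item scores together with annotator reliabilities, and Yu et al. (2026) prove asymptotic normality for a model of heterogeneous judges. Xing (2026) shows that the local information becomes singular when the attention paid to a comparison is unknown. The closest work is LLS, whose Theorem 3 gives (1). Their Assumption 4 requires the cross block $\mathcal I_{\gamma\theta}$ to be small, so it limits the inflation by hypothesis. We impose no such condition.

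**Efficiency Loss and Positive Operators.** The theory of adaptive estimation asks when a nuisance parameter costs nothing (Bickel, 1982). Unknown heteroscedasticity in linear regression is a standard case (Carroll, 1982). Bloomfield and Watson (1975) give sharp Kantorovich-type bounds for the different loss caused by using incorrect weights. For pairwise feedback, our bound on a single contrast can be derived from the contraction inequality of Birkhoff (1957) and Hopf (1963). Our main point is that the same constant bounds the sum over all directions. This is false under the Birkhoff–Hopf hypothesis alone, and we know of no earlier version of it.

**Suboptimality of Selection Policies.** Zhu et al. (2023) analyze pessimism for linear reward models. Rates faster than $n^{-1/2}$ for plug-in decisions are known under margin conditions (Hu et al., 2022). Our treatment of BoN uses standard local asymptotic arguments to turn the variance bound into a statement about all policies.

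### 1.3 Paper Organization

Section 2 gives the model, and Section 3 defines the price. Section 4 states the sharp bounds. Section 5 applies them to the two examples. The proofs are in the supplementary materials.

## 2 Problem Formulation

An observation consists of a context $x$, a prompt $s$, responses $a^{(0)},a^{(1)}$ and a label $y$. As in LLS, let

$$r_\theta(s,a)=\theta^\top\phi(s,a),\qquad \sigma_\gamma(x)=\psi_0(x)+\gamma^\top\psi(x),$$

with $\theta\in\mathbb R^{d_1}$, $\gamma\in\mathbb R^{d_2}$, $d_1\ge2$ and $d_2\ge1$. Put $z=\phi(s,a^{(1)})-\phi(s,a^{(0)})$ and $\mu(u)=1/(1+e^{-u})$. We have $n$ i.i.d. observations with

$$\mathbb P(y=1\mid x,s,a^{(0)},a^{(1)})=\mu\big(\sigma_\gamma(x)\,\theta^\top z\big).$$

The law of the covariates does not depend on $\tau=(\theta,\gamma)$. Write $\tau_*$ for the true parameter, $\sigma=\sigma_{\gamma_*}(x)$, $t=\theta_*^\top z$, $\Psi=(\psi_0,\psi^\top)^\top$ and $\|h\|_Q^2=h^\top Qh$.

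**Assumption 1.** The features are bounded, $\mathbb E zz^\top\succ0$, $\mathbb E\Psi\Psi^\top\succ0$ and $\theta_*\ne0$. The point $\tau_*$ is interior to a known compact parameter set.

**Assumption 2.** The context $x$ is independent of the prompt and responses.

Assumption 2 is the setting that LLS describe for language models after their Assumption 3. We relax it in Section 4.3.

Choose numbers with $0\le\sigma_0\le|\sigma|\le\sigma_1$ and $|t|\le R$ almost surely. The learner need not know them, and rationality may be zero or negative. Define

$$\kappa=\frac{\cosh(\sigma_1R/2)}{\cosh(\sigma_0R/2)},\qquad \chi(k)=\frac{(k-1)^2}{4k}.$$

## 3 The Price of Unknown Rationality

Let $J_x=\mathbb E[\mu'(\sigma t)zz^\top\mid x]$. The Fisher information $\mathcal I$ at $\tau_*$ is the quadratic form

$$(h,g)\longmapsto\mathbb E\big\|\sigma h+(g^\top\psi)\theta_*\big\|_{J_x}^2 .\tag{2}$$

The following standard fact makes a comparison of information matrices a comparison of optimal procedures.

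**Proposition 1.** *Under Assumptions 1 and 2, for every $Q\succeq0$,*

$$\lim_{b\to\infty}\liminf_{n\to\infty}\ \inf_{\check\theta}\ \sup_{\|\tau-\tau_*\|\le b/\sqrt n}n\,\mathbb E_\tau\|\check\theta-\theta\|_Q^2=\operatorname{tr}(Q\tilde{\mathcal I}^{-1}),$$

*where the infimum is over all estimators. The maximum likelihood estimator (MLE) attains this value. If $\gamma=\gamma_*$ is known, the same holds with $\mathcal I_{\theta\theta}$ in place of $\tilde{\mathcal I}$.*

Let the columns of $U\in\mathbb R^{d_1\times(d_1-1)}$ be an orthonormal basis of $\theta_*^\perp$. The optimal covariances of the corresponding contrasts are

$$\Sigma=U^\top\tilde{\mathcal I}^{-1}U,\qquad \Sigma_0=U^\top\mathcal I_{\theta\theta}^{-1}U .$$

We define the **price of unknown rationality** as

$$\mathcal P=\operatorname{tr}(\Sigma_0^{-1}\Sigma)-(d_1-1).$$

In units where each of the $d_1-1$ contrasts costs the oracle one unit of risk, the learner pays $d_1-1+\mathcal P$. Thus $\mathcal P$ counts extra reward parameters. Since $\Sigma\succeq\Sigma_0$, it also controls every individual contrast:

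$$\Sigma_0\preceq\Sigma\preceq(1+\mathcal P)\Sigma_0.\tag{3}$$

For a positive definite matrix $J$, set

$$w=\theta_*^\top J\theta_*,\qquad m=U^\top J\theta_*/w,\qquad S=U^\top JU-w\,mm^\top.\tag{4}$$

Let $w_x,m_x,S_x$ be these quantities for $J_x$, and let

$$A=\mathbb E[\sigma^2S_x],\qquad D=\mathbb E\big[\sigma^2w_x(m_x-\bar m)(m_x-\bar m)^\top\big],\qquad \bar m=\frac{\mathbb E[\sigma^2w_xm_x]}{\mathbb E[\sigma^2w_x]}.$$

**Lemma 1.** *Let Assumption 1 hold and let $J_x\succ0$ almost surely, as is the case under Assumption 2. Then $\mathcal I\succ0$, $\Sigma_0^{-1}=A+D$ and $\Sigma^{-1}\succeq A\succ0$. Consequently $\mathcal P\le\operatorname{tr}(A^{-1}D)$.*

The matrix $A$ is the information left when every context has its own free rationality. It does not depend on the features used to model rationality.

## 4 Theoretical Results

### 4.1 The Sharp Bound

**Theorem 1.** *Under Assumptions 1 and 2,*

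$$\mathcal P\le\chi(\kappa)=\frac{(\kappa-1)^2}{4\kappa}.$$

**Theorem 2.** *For all $d_1\ge2$, $d_2\ge1$, $R>0$ and $0\le\sigma_0<\sigma_1$, the supremum of $\mathcal P$ over models satisfying Assumptions 1 and 2 with these bounds equals $\chi(\kappa)$. It is approached by models in which a single contrast bears the whole price.*

By Proposition 1, Theorem 2 is a lower bound for all estimators.

Suppose we know only that preference probabilities lie in $[1-p_{\max},p_{\max}]$. By independence, we may take $\sigma_0=0$ and $\sigma_1R=B$, where $\mu(B)=p_{\max}$. Then $\kappa=\{4p_{\max}(1-p_{\max})\}^{-1/2}$, which gives the following values.

| $p_{\max}$ | 0.7 | 0.8 | 0.9 | 0.95 | 0.99 |
|---|---|---|---|---|---|
| Worst-case total price $\chi(\kappa)$ | 0.0019 | 1/80 | 1/15 | 0.183 | 0.806 |
| Worst-case increase in a standard error | 0.1% | 0.6% | 3.3% | 8.7% | 34.4% |

The worst-case price is asymptotic to $B^4/256$ as $B\to0$ and to $e^{B/2}/8$ as $B\to\infty$. It can be substantial only when some labels are almost deterministic.

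**Remark 1.** The scale direction has to be excluded. Take two groups of annotators, both of rationality one. Let $\psi_0$ and $\psi$ be their indicators, and give the first group probability $\varepsilon$. By (2), $\theta_*^\top\tilde{\mathcal I}\theta_*=\varepsilon\,\theta_*^\top\mathcal I_{\theta\theta}\theta_*$, so some variance is inflated by at least $1/\varepsilon$. Yet $\mathcal P=0$. A wide interval for a raw reward may therefore reflect only the normalization chosen through $\psi_0$.

#### 4.1.1 Challenges and Outline of Proof of Theorem 1

A Birkhoff–Hopf argument bounds each relative variance increase by $\chi(\kappa)$. Summing these bounds loses a factor $\min(d_1-1,d_2)$. To remove it, we use the fact that the matrices $J_x$ lie on a single curve, indexed by $|\sigma|$.

**Lemma 2 (trace inequality).** *Let $L>1$, and let $J(c)$, $c\in[1,L]$, be a continuously differentiable curve of positive definite matrices. Define $w,m,S$ by (4), and suppose that*

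$$\text{(i) } J'\preceq0,\qquad\text{(ii) } (cJ)'\succeq0,\qquad\text{(iii) } 1/w\text{ is concave}.$$

*For a finite nonzero measure $\nu$ on $[1,L]$, let*

$$A=\int S\,d\nu,\qquad D=\int w\,(m-\bar m)(m-\bar m)^\top d\nu,\qquad \bar m=\frac{\int wm\,d\nu}{\int w\,d\nu}.$$

*Then $\operatorname{tr}(A^{-1}D)\le\chi(\sqrt L)$.*

Conditions (i) and (ii) force $S$ to change whenever $m$ moves. Integrating from both ends of the curve, and joining the two integrals by (iii), bounds $A$ below by an integral of $m'm'^\top$. The trace is then at most a scalar integral that involves neither $\nu$ nor the dimension. Jensen's inequality reduces this integral to a function of the endpoints.

For the logistic model, the right parameter $c$ is proportional to $\cosh^2(\sigma R/2)$. Condition (iii) holds because $\cosh(\sigma t)$ is a concave function of $\cosh(\sigma R)$ when $|t|\le R$.

### 4.2 Multiway Choices

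Suppose the annotator picks one of $K$ responses with features $\phi_1,\dots,\phi_K$. The Gumbel utility model of LLS then selects response $j$ with probability proportional to $\exp(\sigma_\gamma(x)\theta^\top\phi_j)$. In Assumption 1, replace $zz^\top$ by $\sum_{j,l}(\phi_j-\phi_l)(\phi_j-\phi_l)^\top$. Define $\mathcal P$ as before, relative to an oracle with the same kind of feedback.

**Theorem 3.** *Let Assumptions 1 and 2 hold. Suppose that $\sigma\in[\sigma_-,\sigma_+]$ and that rewards within a choice set differ by at most $R$. Then, for every $K$,*

$$\mathcal P\le\sinh^2\frac{(\sigma_+-\sigma_-)R}{2}.$$

*This is the smallest bound valid for all $K$.*

For $\sigma_-=0$ and $\sigma_+R=\log 9$, the constant is $16/9$, compared with $1/15$ for pairs.

### 4.3 Self-Selected Prompts

Annotators who write their own prompts may violate Assumption 2. We measure the dependence by an odds ratio, as in sensitivity analysis (Rosenbaum, 2002).

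**Assumption 3.** The law of $(x,z)$ has a positive density $\lambda$ with respect to the product of its marginals. For some $\Lambda\ge1$ and all $x,x',z,z'$,

$$\lambda(x,z)\lambda(x',z')\le\Lambda\,\lambda(x,z')\lambda(x',z).$$

**Theorem 4.** *For pairwise feedback under Assumptions 1 and 3,*

$$\Sigma\preceq\big\{1+\chi(\kappa\sqrt\Lambda)\big\}\Sigma_0,$$

*and the constant cannot be lowered. For every $\Lambda>9/4$ there is a model with $\kappa=1$ and $\mathcal P>\chi(\sqrt\Lambda)$.*

The last statement shows that a bound on cross ratios, which is the Birkhoff–Hopf hypothesis, does not imply the trace inequality. We have not determined the sharp total price under Assumption 3.

## 5 Hypothesis Test and BoN Policy

We return to pairwise feedback under Assumptions 1 and 2.

### 5.1 Application to the Test of a Reward Difference

Under the null hypothesis of Example 1, $v$ lies in the range of $U$. Theorems 1 and 2 and (3) give the following.

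**Corollary 1.** *If $v^\top\theta_*=0$, then $v^\top\tilde{\mathcal I}^{-1}v\le\{1+\chi(\kappa)\}\,v^\top\mathcal I_{\theta\theta}^{-1}v$, and the constant is sharp.*

The Wald test based on $\{1+\chi(\kappa)\}n$ comparisons therefore has at least the local asymptotic power of the oracle's Wald test based on $n$ comparisons.

### 5.2 Application to the BoN Policy

A new prompt comes with $N$ candidates whose bounded features $\phi_1,\dots,\phi_N$ have any fixed joint law, independent of the training data. A policy picks an index $\hat j$ using the data, the prompt and the candidates. Set

$$V(\theta)=\mathbb E\max_j\theta^\top\phi_j,\qquad \mathsf{SubOpt}=V(\theta)-\mathbb E[\theta^\top\phi_{\hat j}\mid\text{data}].$$

**Assumption 4.** For some vector $g_*$ and matrix $H\succeq0$,

$$V(\theta_*+h)=V(\theta_*)+g_*^\top h+\tfrac12\|h\|_H^2+o(\|h\|^2).$$

Since $V$ is convex, Alexandrov's theorem shows that Assumption 4 holds at Lebesgue-almost every $\theta_*$, whatever the candidate law. Define

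$$\mathcal R=\lim_{b\to\infty}\liminf_{n\to\infty}\ \inf_{\text{policies}}\ \sup_{\|\tau-\tau_*\|\le b/\sqrt n}n\,\mathbb E_\tau\mathsf{SubOpt},$$

and let $\mathcal R_0$ be the same quantity with $\gamma=\gamma_*$ known.

**Theorem 5.** *Under Assumptions 1, 2 and 4,*

$$\mathcal R=\tfrac12\operatorname{tr}(H\tilde{\mathcal I}^{-1}),\qquad\mathcal R_0=\tfrac12\operatorname{tr}(H\mathcal I_{\theta\theta}^{-1}),$$

*and ordinary BoN with the MLE attains $\mathcal R$. If $H\ne0$, then*

$$1\le\frac{\mathcal R}{\mathcal R_0}\le1+\frac{\chi(\kappa)}{d_{\rm eff}},\qquad d_{\rm eff}=\frac{\operatorname{tr}(H\mathcal I_{\theta\theta}^{-1})}{\lambda_{\max}(H\mathcal I_{\theta\theta}^{-1})}\ge1.\tag{5}$$

*For every $d_1\ge2$, the upper bound is approached by models with $N=2$ and $d_{\rm eff}=d_1-1$.*

No policy, pessimistic or otherwise, improves on $\mathcal R$ in this local minimax sense. The factor $1/d_{\rm eff}$ comes from bounding the total price. For example, if $p_{\max}=0.9$ and $d_{\rm eff}=100$, perfect knowledge of all annotators lowers the optimal suboptimality by less than $0.07\%$.

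---

# Supplementary Materials

Sections S.1–S.6 prove the information bounds, and Sections S.7–S.8 prove the minimax statements. Section S.9 states the published results that we use.

## S.1 Proof of Lemma 1

If (2) vanishes, then $\sigma h+(g^\top\psi)\theta_*=0$ almost surely. The coordinates of $\Psi$ are linearly independent. The coefficient of $\psi_0$ therefore gives $h=0$, and then $g=0$. Thus $\mathcal I\succ0$. Also $A\succ0$, because $S_x\succ0$ and $\sigma$ is not almost surely zero.

For $\alpha\in\mathbb R$ and $b\in\mathbb R^{d_1-1}$, definition (4) gives

$$\|\alpha\theta_*+Ub\|_J^2=w(\alpha+m^\top b)^2+b^\top Sb.$$

For any $Q\succ0$, we have $b^\top(U^\top Q^{-1}U)^{-1}b=\min_\alpha\|\alpha\theta_*+Ub\|_Q^2$. Moreover, $h^\top\tilde{\mathcal I}h$ is the minimum of (2) over $g$. Hence

$$b^\top\Sigma^{-1}b=b^\top Ab+\min_{\alpha,g}\mathbb E\big[w_x(\sigma\alpha+g^\top\psi+\sigma m_x^\top b)^2\big]\ge b^\top Ab.$$

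The same formula with $g=0$ gives $b^\top\Sigma_0^{-1}b=b^\top(A+D)b$. Therefore

$$\operatorname{tr}(\Sigma_0^{-1}\Sigma)\le\operatorname{tr}\{(A+D)A^{-1}\}=d_1-1+\operatorname{tr}(A^{-1}D).\qquad\blacksquare$$

## S.2 Proof of Lemma 2

Rescaling $J$ or $\nu$ does not change $\operatorname{tr}(A^{-1}D)$. We may therefore assume that $w(1)=1$ and that $d\pi=w\,d\nu$ is a probability measure. Let $F(u)=\pi([1,u])$ and

$$\eta=1/w,\qquad \beta=\eta(L),\qquad p=-(\eta/c)',\qquad q=\eta'.$$

By (i) and (ii), $p,q\ge0$, so $1\le\beta\le L$.

**Step 1: two differential inequalities.** Fix $b$ and put $e(c)=Ub-(b^\top m(c))\theta_*$. Then $\theta_*^\top Je=0$ and $e^\top Je=b^\top Sb$. Differentiating these identities, with $e'=-(b^\top m')\theta_*$, gives

$$\theta_*^\top J'e=w\,b^\top m',\qquad e^\top J'e=b^\top S'b.$$

In particular, $S'\preceq0$. The Cauchy–Schwarz inequality for the form $-J'$ gives

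$$w^2(b^\top m')^2\le(-w')(-b^\top S'b).$$

The same argument applies to the nondecreasing curve $cJ$, for which the quantities in (4) are $cw,m,cS$. We obtain $(cS)'\succeq0$ and

$$m'm'^\top\preceq q\,(-S'),\qquad m'm'^\top\preceq p\,(cS)'.\tag{S1}$$

Thus $m'=0$ outside $E=\{u:p(u)q(u)>0\}$.

**Step 2: a lower bound for $A$.** Define the positive semidefinite matrices

$$G_0=\frac{(cS)'-LS'}{L-1},\qquad G_1=\frac{\beta\{(cS)'-S'\}}{L-1},$$

and the functions

$$f_0(p,q)=\frac{(L-1)pq}{q+Lp},\qquad f_1(p,q)=\frac{(L-1)pq}{\beta(q+p)}.$$

By (S1), $G_i\succeq m'm'^\top/f_i$ on $E$. For each $c\in[1,L]$,

$$\int_1^cG_1\,du+\int_c^LG_0\,du=\frac{\beta(c-1)+(L-c)}{L-1}\,S(c)\preceq\eta(c)S(c).$$

The last inequality holds because the scalar factor is the chord of the concave function $\eta$. Integrating with respect to $\pi(dc)$ and using $A=\int\eta S\,d\pi$ yields

$$A\succeq\int_1^L\{FG_0+(1-F)G_1\}\,du\succeq\int_E k\,m'm'^\top du,\qquad k=\frac F{f_0}+\frac{1-F}{f_1}.\tag{S2}$$

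**Step 3: reduction to a scalar integral.** We have

$$m(c)-\bar m=\int_E\xi_c(u)\,m'(u)\,du,\qquad \xi_c(u)=\mathbf 1\{u<c\}-(1-F(u)).$$

By Cauchy–Schwarz and (S2), for every $b$,

$$\{b^\top(m(c)-\bar m)\}^2\le b^\top Ab\int_E\frac{\xi_c^2}{k}\,du.$$

Hence $\|m(c)-\bar m\|_{A^{-1}}^2\le\int_E\xi_c^2/k$. Since $\int\xi_c(u)^2\,\pi(dc)=F(u)(1-F(u))$, it follows that

$$\operatorname{tr}(A^{-1}D)\le\int_E\frac{F(1-F)}k\,du\le\int_1^L\Phi(p,q)\,du,\tag{S3}$$

where

$$\Phi=\big(f_0^{-1/2}+f_1^{-1/2}\big)^{-2},$$

extended continuously by zero when $pq=0$. The last inequality in (S3) is trivial where $F\in\{0,1\}$. Elsewhere it follows from Cauchy–Schwarz:

$$\frac{k}{F(1-F)}=\frac1{(1-F)f_0}+\frac1{Ff_1}\ge\big(f_0^{-1/2}+f_1^{-1/2}\big)^2.$$

**Step 4: reduction to the endpoints.** Each $f_i$ is a multiple of a weighted harmonic mean of $p$ and $q$, so it is concave and homogeneous of degree one. The power mean of order $-1/2$ is concave, nondecreasing and homogeneous. Therefore $\Phi$ is concave and homogeneous in $(p,q)$.

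By Jensen's inequality, the last integral in (S3) is at most $\Phi(X,Y)$, where

$$X=\int_1^Lp\,du=1-\beta/L,\qquad Y=\int_1^Lq\,du=\beta-1.$$

Now $Y+LX=L-1$ and $Y+X=\beta(L-1)/L$. Hence $f_0(X,Y)=XY$ and $f_1(X,Y)=LXY/\beta^2$, which gives

$$\Phi(X,Y)=\frac{(L-\beta)(\beta-1)}{(\sqrt L+\beta)^2}.$$

The numerator equals $\beta(L+1-\beta-L/\beta)\le\beta(\sqrt L-1)^2$. The denominator is at least $4\beta\sqrt L$. Thus $\Phi(X,Y)\le\chi(\sqrt L)$. $\blacksquare$

## S.3 Proof of Theorem 1

We use the following fact. If the functions $a_\omega(c)>0$ are concave in $c$, and $\int a_\omega(c)^{-1}d\rho(\omega)$ is positive and finite, then

$$\Big(\int\frac{d\rho(\omega)}{a_\omega(c)}\Big)^{-1}=\min\Big\{\int\xi(\omega)^2a_\omega(c)\,d\rho(\omega):\int\xi\,d\rho=1\Big\}\tag{S4}$$

is concave in $c$. The identity is Cauchy–Schwarz, and an infimum of concave functions is concave.

If $\sigma_0=\sigma_1$, then $J_x$ is constant and $D=0$. Otherwise, parametrize $u\in[\sigma_0,\sigma_1]$ by

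$$c=\frac{\cosh^2(uR/2)}{\cosh^2(\sigma_0R/2)}\in[1,\kappa^2].$$

Let $a_t(c)=\cosh^2(ut/2)$ and $J(c)=\frac14\mathbb E[zz^\top/a_t(c)]$. By independence, $J_x=J(c)$ at $u=|\sigma|$. We check the conditions of Lemma 2.

First,

$$\frac{da_t}{dc}=\cosh^2(\sigma_0R/2)\,\frac{t\sinh(ut)}{R\sinh(uR)}.\tag{S5}$$

This is nonnegative, bounded and continuous, with a limit at $u=0$. Hence $J$ is continuously differentiable and satisfies (i).

Next, $\cosh(uR/2)/\cosh(ut/2)$ is nondecreasing in $u$, because $R\tanh(uR/2)\ge t\tanh(ut/2)$. This gives (ii).

Finally, for $t\ne0$, the logarithmic derivative of (S5) in $u$ is

$$|t|\coth(u|t|)-R\coth(uR).$$

It is nonpositive because $v\coth v$ increases on $(0,\infty)$. Thus $a_t$ is concave in $c$, and (S4) with $d\rho=t^2d\mathbb P/4$ gives (iii).

Apply Lemma 2 with $L=\kappa^2$, taking $\nu$ to be the image of the measure $\sigma^2d\mathbb P$ under $x\mapsto c$. Lemma 1 completes the proof. $\blacksquare$

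## S.4 Proof of Theorem 2

All of our sharpness claims use one construction. There are two annotator types $i\in\{1,2\}$ with nonzero rationalities $\varsigma_1,\varsigma_2$. Set

$$\psi_0=\varsigma_1\mathbf 1\{x=1\},\qquad \psi=\mathbf 1\{x=2\},\qquad \gamma_*=\varsigma_2.$$

There are two kinds of prompt $j\in\{1,2\}$, and $\theta_*=(\theta_1,\theta_2)$ has nonzero entries. The label law in cell $(i,j)$ depends only on $\varsigma_i\theta_j$, and has Fisher information $\iota_{ij}>0$ for this product. The cell probabilities are proportional to $\alpha_i\beta_j\lambda_{ij}$, where the $\lambda_{ij}>0$ are given.

**Lemma S1.** *The weights $\alpha_i,\beta_j>0$ can be chosen so that $\mathcal P=\chi(k)$, where $k>0$ and*

$$k^2=\frac{\lambda_{12}\lambda_{21}\,\iota_{12}\iota_{21}}{\lambda_{11}\lambda_{22}\,\iota_{11}\iota_{22}}.$$

*Proof.* Let $h_j$ and $g_i$ be relative perturbations of $\theta_j$ and $\varsigma_i$, so that $g_1=0$. The Fisher form is

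$$\sum_{i,j}\omega_{ij}(h_j+g_i)^2,\qquad\omega_{ij}\propto\alpha_i\beta_j\lambda_{ij}\iota_{ij}\varsigma_i^2\theta_j^2.$$

Positive $2\times2$ matrices with the same cross ratio differ by row and column scalings. We can therefore make $\omega$ proportional to $\left(\begin{smallmatrix}1&k\\k&1\end{smallmatrix}\right)$.

Moving along $\theta_*$ shifts $h_1$ and $h_2$ equally. So, up to a common factor, $\Sigma_0^{-1}$ and $\Sigma^{-1}$ are the minima of the form subject to $h_1-h_2=1$, with $g_2=0$ and with $g_2$ free, respectively. These minima are $(1+k)/2$ and $2k/(1+k)$. Their ratio is $(1+k)^2/(4k)=1+\chi(k)$. $\square$

For Theorem 2, take $\lambda_{ij}=1$, so that Assumption 2 holds. Let $z$ be the $j$th coordinate vector on prompt $j$, and choose

$$\theta_*=(\varepsilon,R),\qquad\varsigma_1=\max(\sigma_0,\varepsilon),\qquad\varsigma_2=\sigma_1.$$

Then $\iota_{ij}=\mu'(\varsigma_i\theta_j)$, and $k^2\to\mu'(\sigma_0R)/\mu'(\sigma_1R)=\kappa^2$ as $\varepsilon\to0$.

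For larger $d_1$ or $d_2$, append independent uniform signs to $z$ or $\psi$, with true coefficients zero. Their scores are orthogonal to one another and to all other scores. The price is unchanged and is still borne by one contrast. $\blacksquare$

## S.5 Proof of Theorem 3

For a given choice set, let $\mathbb E_u$, $\operatorname{Var}_u$ and $\operatorname{Cov}_u$ refer to the distribution on its responses proportional to $e^{ur_j}$, where $r_j=\theta_*^\top\phi_j$. Formula (2) and Lemma 1 hold with $J_x=W(\sigma)$, where $W(u)=\mathbb E\operatorname{Cov}_u(\phi)$.

Put $\ell=(\sigma_+-\sigma_-)R$. If $\ell=0$ then $D=0$, so assume $\ell>0$. Define

$$c=e^{2(u-\sigma_-)R}\in[1,e^{2\ell}],\qquad J(c)=e^{-uR}W(u).$$

For any function $f$ of the response,

$$\frac d{du}\operatorname{Var}_u(f)=\mathbb E_u\big[(f-\mathbb E_uf)^2(r-\mathbb E_ur)\big],$$

whose absolute value is at most $R\operatorname{Var}_u(f)$. Hence $-RW\preceq W'\preceq RW$, which gives (i) and (ii).

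For (iii), fix a choice set with nonconstant rewards. Let $\xi=r-\mathbb E_ur$, and let $v,\mu_3,\mu_4$ be its second, third and fourth moments. Derivatives in $u$ satisfy $v'=\mu_3$ and $v''=\mu_4-3v^2$.

The polynomial $P(\xi)=\xi^2-(\mu_3/v)\xi-v$ is orthogonal to $1$ and $\xi$. From $\mathbb E_uP^2\ge0$ we get $\mu_4\ge\mu_3^2/v+v^2$. If $\xi_1,\xi_2$ are its roots, then $\mathbb E_u[(\xi-\xi_1)^2(\xi-\xi_2)]=0$. Thus $\xi_2$ is a weighted mean of $\xi$, and by symmetry so is $\xi_1$. It follows that

$$\mu_3^2/v^2+4v=(\xi_1-\xi_2)^2\le R^2.$$

With $g=1/v$, we obtain

$$\frac{g''}g=\frac{2\mu_3^2}{v^2}-\frac{\mu_4-3v^2}v\le\frac{\mu_3^2}{v^2}+2v\le R^2.$$

The derivative of $e^{uR}g$ with respect to $c$ is a positive constant times $e^{-uR}(g'+Rg)$. The latter has $u$-derivative $e^{-uR}(g''-R^2g)\le0$. So $e^{uR}/v$ is concave in $c$.

Applying (S4) over the choice sets with nonconstant rewards gives (iii). Now apply Lemma 2 with $\nu$ the image of $\sigma^2e^{\sigma R}d\mathbb P$. This yields $\mathcal P\le\chi(e^\ell)=\sinh^2(\ell/2)$.

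For sharpness, let prompt $j$ have one response whose feature is the $j$th coordinate vector, and $K-1$ responses with feature zero. Take $\theta_*=(R,-R)$, $\lambda_{ij}=1$, and nonzero $\varsigma_1,\varsigma_2\in[\sigma_-,\sigma_+]$ close to the respective endpoints. Then

$$\iota_{ij}=\mu'\big(\varsigma_i\theta_j-\log(K-1)\big),\qquad (K-1)\iota_{ij}\to e^{\varsigma_i\theta_j}\quad(K\to\infty).$$

In Lemma S1, $k\to e^{(\varsigma_2-\varsigma_1)R}$, which can be made arbitrarily close to $e^\ell$. $\blacksquare$

## S.6 Proof of Theorem 4

Here $J_x=\int\lambda(x,z)\mu'(\sigma t)zz^\top\,d\mathbb P(z)\succ0$. For two contexts $x,x'$, the ratio of their weights varies over $z$ by a factor of at most $L=\Lambda\kappa^2$. Thus $\alpha J_{x'}\preceq J_x\preceq\alpha LJ_{x'}$ for some $\alpha>0$.

Fix $b\ne0$, and put $a_x=b^\top m_x$ and $\rho_x=(b^\top S_xb/w_x)^{1/2}$. Restrict $J_x$ to the plane with basis $(\theta_*,Ub)$ and normalize its determinant to one. The resulting matrix is

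$$M_x=\frac1{\rho_x}\begin{pmatrix}1&a_x\\a_x&a_x^2+\rho_x^2\end{pmatrix}.$$

The eigenvalues of $M_{x'}^{-1}M_x$ have product one and ratio at most $L$. Writing $\delta^2=\chi(\sqrt L)$ with $\delta\ge0$, we get

$$\frac{(a_x-a_{x'})^2+\rho_x^2+\rho_{x'}^2}{\rho_x\rho_{x'}}=\operatorname{tr}(M_{x'}^{-1}M_x)\le\sqrt L+\frac1{\sqrt L}=2+4\delta^2.$$

Hence $|a_x-a_{x'}|\le2\delta\sqrt{\rho_x\rho_{x'}}\le\delta(\rho_x+\rho_{x'})$. The compact intervals $[a_x-\delta\rho_x,a_x+\delta\rho_x]$ meet pairwise, so they have a common point $a_*$. Therefore

$$b^\top Db\le\mathbb E[\sigma^2w_x(a_x-a_*)^2]\le\delta^2\,b^\top Ab.$$

Lemma 1 gives $\Sigma_0^{-1}\preceq(1+\delta^2)\Sigma^{-1}$, which is the stated bound. For sharpness, repeat Section S.4 with $\lambda_{11}=\lambda_{22}=1$ and $\lambda_{12}=\lambda_{21}=\sqrt\Lambda$.

For the last claim, take three annotator types of rationality one, with $\Psi$ their indicators. Let $z$ range over the three coordinate vectors, and let $\theta_*=(R,R,R)$. Give the diagonal cells weight $k=\sqrt\Lambda$ and the other cells weight one. Then $\kappa=1$ and Assumption 3 holds.

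As in Lemma S1, the Fisher form is proportional to $\sum\omega_{ij}(h_j+g_i)^2$, now with $\omega=\mathbf 1\mathbf 1^\top+(k-1)I_3$. Minimizing over a common shift of $h$ removes the restriction $g_1=0$. On $h\perp\mathbf 1$, the information is $k+2$ with known rationality and $k+2-(k-1)^2/(k+2)$ with unknown rationality. There are two such directions, so

$$\mathcal P=\frac{2(k-1)^2}{6k+3}.$$

This exceeds $\chi(k)$ when $k>3/2$. $\blacksquare$

## S.7 Proof of Proposition 1

**Lower bound.** Fix a smooth prior density supported in the unit ball, with finite Fisher information matrix $J_0$. Rescale it to the ball of radius $b/\sqrt n$ about $\tau_*$. By Lemma S2 and continuity of the information, every sequence of estimators satisfies

$$\liminf_n\,n\,\mathbb E\|\check\theta-\theta\|_Q^2\ge\operatorname{tr}\Big(Q\big[(\mathcal I+b^{-2}J_0)^{-1}\big]_{\theta\theta}\Big),\tag{S6}$$

where the expectation includes the prior. The right side tends to $\operatorname{tr}(Q\tilde{\mathcal I}^{-1})$ as $b\to\infty$.

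**Upper bound.** Let the true parameter be any sequence $\tau_n=\tau_*+O(n^{-1/2})$. The likelihood is that of a logistic regression with features $\Psi\otimes z$ and coefficient $\vartheta(\tau)=(1,\gamma^\top)^\top\otimes\theta$.

These features are bounded and have a positive definite second moment matrix. Outside an event of exponentially small probability, the average negative log-likelihood is therefore strongly convex in $\vartheta$, with a fixed modulus, on a ball containing all admissible coefficients. Comparing its values at the MLE $\hat\tau$ and at $\tau_n$ gives

$$\|\vartheta(\hat\tau)-\vartheta(\tau_n)\|\le C\|Z_n\|,$$

where the gradient $Z_n$ is an average of $n$ bounded, centered, independent vectors.

The first block of $\vartheta$ is $\theta$, and

$$(\hat\gamma-\gamma_n)\otimes\theta_n=(\hat\gamma\otimes\hat\theta-\gamma_n\otimes\theta_n)-\hat\gamma\otimes(\hat\theta-\theta_n).$$

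Since $\hat\gamma$ is bounded and $\theta_n$ stays away from zero, $\|\hat\tau-\tau_n\|\le C'\|Z_n\|$ on the same event. The parameter set is compact, so $\sqrt n(\hat\tau-\tau_n)$ has bounded fourth moments.

In particular, the MLE is consistent. Lemma S3 gives $\sqrt n(\hat\tau-\tau_n)\Rightarrow\mathcal N(0,\mathcal I^{-1})$, and uniform integrability gives convergence of the risk along every such sequence $\tau_n$.

With $\gamma_*$ known, the same arguments apply to $\theta$ alone. $\blacksquare$

## S.8 Proof of Theorem 5

**Lower bound.** Use the prior of Section S.7, and let $\bar\theta$ be the posterior mean of $\theta$. Given the data and the candidates, the expected reward of response $j$ is $\bar\theta^\top\phi_j$. Every policy therefore has Bayes suboptimality at least $\mathbb EV(\theta)-\mathbb EV(\bar\theta)$.

Both $\theta$ and $\bar\theta$ lie within $b/\sqrt n$ of $\theta_*$, and they have the same mean. Assumption 4 and the orthogonality of conditional expectation give

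$$\mathbb EV(\theta)-\mathbb EV(\bar\theta)=\tfrac12\mathbb E\|\theta-\bar\theta\|_H^2+o(1/n).$$

By (S6), $\mathcal R\ge\frac12\operatorname{tr}(H\tilde{\mathcal I}^{-1})$.

**Upper bound.** Let $\hat j$ maximize $\hat\theta^\top\phi_j$, and put $\hat g=\mathbb E[\phi_{\hat j}\mid\text{data}]$. Then $\hat\theta^\top\hat g=V(\hat\theta)$, and $\theta'^\top\hat g\le V(\theta')$ for every $\theta'$. Fix $\varepsilon\in(0,1)$ and take $\theta'=\hat\theta+\varepsilon(\hat\theta-\theta_n)$. Under $\tau_n=\tau_*+O(n^{-1/2})$,

$$\mathsf{SubOpt}\le V(\theta_n)+\varepsilon^{-1}\big\{V(\theta')-(1+\varepsilon)V(\hat\theta)\big\}.$$

Replacing $V$ by its quadratic expansion turns the right side into $\frac{1+\varepsilon}2\|\hat\theta-\theta_n\|_H^2$.

The remainder in Assumption 4 is $o(\|h\|^2)$ at zero and $O(\|h\|^2)$ on bounded sets. By the fourth moment bound of Section S.7, its contribution has expectation $o(1/n)$. Letting $n\to\infty$ and then $\varepsilon\to0$ proves the formula for $\mathcal R$. The proof for $\mathcal R_0$ is the same.

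**The ratio.** The function $V$ is linear along the ray through $\theta_*$. Hence $\theta_*^\top H\theta_*=0$, and $H=UH_UU^\top$ for some $H_U\succeq0$. Since $\Sigma-\Sigma_0\succeq0$,

$$0\le2(\mathcal R-\mathcal R_0)=\operatorname{tr}\{H_U(\Sigma-\Sigma_0)\}\le\lambda_{\max}(H_U\Sigma_0)\,\mathcal P.$$

The matrices $H_U\Sigma_0$ and $H\mathcal I_{\theta\theta}^{-1}$ have the same nonzero eigenvalues, so Theorem 1 gives (5).

If $H_U\propto\Sigma_0^{-1}$, the last inequality is an equality and $d_{\rm eff}=d_1-1$. To obtain such a Hessian, let $\xi$ be uniform on the unit sphere and set

$$Q=U\Sigma_0^{-1}U^\top+\theta_*\theta_*^\top,\qquad \phi_1=-\phi_2=Q^{1/2}\xi.$$

Then $V(\theta)\propto\|\theta\|_Q$, whose Hessian at $\theta_*$ is proportional to $U\Sigma_0^{-1}U^\top$. Combining these candidates with the training models of Theorem 2 proves sharpness. $\blacksquare$

## S.9 Supporting Lemmas

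**Lemma S2** (Van Trees, 1968; see also Gill and Levit, 1995). *Consider $n$ i.i.d. observations from a model with positive densities, continuously differentiable in $\tau$, and bounded scores. Let the prior have a smooth, compactly supported density with finite Fisher information matrix $J_{\rm prior}$. Then every estimator with finite second moments satisfies*

$$\mathbb E(\check\tau-\tau)(\check\tau-\tau)^\top\succeq\{n\,\mathbb E\,\mathcal I(\tau)+J_{\rm prior}\}^{-1}.$$

**Lemma S3** (van der Vaart, 1998, Theorems 5.39 and 7.2 and Example 6.7). *Suppose a model is differentiable in quadratic mean at an interior point $\tau_*$, with nonsingular information $\mathcal I$. Suppose its log-density is Lipschitz near $\tau_*$ with a square-integrable Lipschitz constant, and the MLE is consistent. Then $\sqrt n(\hat\tau-\tau_n)\Rightarrow\mathcal N(0,\mathcal I^{-1})$ under every sequence $\tau_n=\tau_*+O(n^{-1/2})$.*

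The smoothness conditions of both lemmas hold here because the features and the parameter set are bounded.

**Lemma S4** (Alexandrov, 1939). *A finite convex function on $\mathbb R^d$ has a second-order Taylor expansion, with a positive semidefinite quadratic term, at Lebesgue-almost every point.*
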